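# LDLQ Without Incoherence: Kronecker Rotations With a Sharp Spectral Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

QuIP rotates a layer by a Kronecker product of $k$ random orthogonal matrices and then rounds it with LDLQ. The loss is proportional to $\operatorname{tr}D$, the sum of the LDL pivots of the rotated Hessian. The known guarantee is $\operatorname{tr}D\le\mu^2\operatorname{tr}(H^{1/2})^2/n$, where the incoherence $\mu^2$ is bounded by $O(\log n)^k$. We ask whether the loss has to grow with the number of factors, and show that it does not. With random $2\times2$ unitary factors and a recursively sorted column order, $\mathbf E\operatorname{tr}D\le\operatorname{tr}(H^{1/2})^2/n$ for every Hessian. The constant $1$ is optimal. The rotation has $O(\log n)$ parameters, takes $O(n\log n)$ time to apply, and can leave $\mu^2$ above $n^{0.55}$. For QuIP's own two-factor rotation, the same method replaces $O(\log^2 n)$ by $1+o(1)$.

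## 1 Introduction

Chee, Cai, Kuleshov and De Sa [1] analyze their quantizer QuIP in three steps. First, the proxy loss of LDLQ is a fixed multiple of $\operatorname{tr}D$. Second, if the $n\times n$ Hessian $H$ is *$\mu$-incoherent*, meaning that it has an orthonormal eigenbasis with entries of magnitude at most $\mu/\sqrt n$, then

$$\operatorname{tr}D\le\mu^2\,\frac{\Phi(H)}{n},\qquad \Phi(H):=\operatorname{tr}(H^{1/2})^2 \tag{1}$$

[1, Lemma 2]. Third, a Kronecker product of $k$ random orthogonal factors gives $\mu^2=O(\log n)^k$ with high probability [1, Lemma 5].

This analysis suggests a trade-off. The rotation is applied at every inference step, and more factors make it cheaper: two factors cost $O(n^{3/2})$, while factors of size two cost $O(n\log n)$. But each factor weakens the guarantee, and at the fast end the Hessian really can stay coherent. *Does the rounding loss grow with the number of factors, or only the incoherence?*

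We show that the loss need not grow, provided the columns are rounded in a suitable order. Reordering costs nothing at inference. The idea is to use $\Phi$ as a potential. One random $2\times2$ factor, followed by one step of block elimination, splits the Hessian into two half-size matrices whose expected potentials sum to at most $\Phi(H)/2$. This step loses nothing, so it can be repeated down to the scalar pivots.

The table lists the factor multiplying $\Phi(H)/n$, for the worst $H$. The incoherence bounds hold with high probability, and our upper bounds hold in expectation.

| Rotation and column order | Through incoherence | This paper |
|---|---|---|
| $2\times2$ unitary factors, sorted | at least $n^{0.55}$ | $\mathbf 1$ |
| $k$ real factors with power-of-two sizes, sorted | $O(\log n)^k$ [1] | $1.023^{\,k-1}$ |
| two real factors of size about $\sqrt n$, sorted | $O(\log^2n)$ [1] | $1+o(1)$ |
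| $k$ real factors, original order | $O(\log n)^k$ [1] | $O(1)^k$ |
| randomized Hadamard, any order | $O(\log n)$ [3] | at least $2$ |

**Contributions.** (1) We prove the bound (1) with $\mu=1$, in expectation, for a Kronecker rotation with the largest possible number of factors. (2) We remove the logarithms for QuIP's real rotations, whatever the factor sizes. (3) We show that incoherence cannot explain the first result, and that over a wide range of ranks no data-independent rotation improves on it by more than a factor of $2+o(1)$.

## 2 Related Work

**Spectral bounds through incoherence.** The closest work is QuIP [1], which also shows that LDLQ is equivalent to OPTQ [2]. QuIP# [3] uses a randomized Hadamard transform to obtain $\mu^2=2\log(2n^2/\delta)$ with probability $1-\delta$. To our knowledge this was the best factor in (1) known for a fast data-independent rotation and arbitrary $H$. Both papers work with $H^{1/2}$, as we do, and their proofs give

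$$\operatorname{tr}D\le\operatorname{tr}(H^{1/2})\max_i\,(H^{1/2})_{ii}. \tag{2}$$

We also borrow the pairing of real coordinates into complex ones from the Fourier variant of QuIP#.

**Dense rotations.** Ordentlich and Polyanskiy [6] approximate the pivots after a uniform (Haar) rotation. Li [7] proves their limiting profile for bounded condition number, with extensions to spiked spectra. The smaller value $n\det(H)^{1/n}$ is reachable with a dense rotation fitted to $H$ [8], or with a separate step size for each column [6]. We keep one step size and a fast rotation drawn without looking at $H$.

**Column order.** Ordering rules are studied in [4, 5]. Ours resembles the min-pivot rule of Chen et al. [4], but it acts on blocks and uses the square root of the current Schur complement.

**Other related tools.** Kronecker products of random plane rotations are a class of butterfly matrices, studied for their growth factors in Gaussian elimination [9]. Proving a two-point inequality and then tensorizing it is the pattern of the Bonami–Beckner inequality.

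## 3 Rounding Without Incoherence: Ordering Step

For weights $W\in\mathbb R^{m\times n}$ and $H\succeq0$, LDLQ uses the factorization $H=(\grave U+I)D(\grave U+I)^T$ with $\grave U$ strictly upper triangular. With nearest rounding to the integers, every $W$ satisfies

$$\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)\le\tfrac m4\operatorname{tr}D, \tag{3}$$

and the average over $W\sim\mathrm{Unif}[0,1]^{m\times n}$ is $\frac m{12}\operatorname{tr}D$ [1, Theorem 1]. An orthogonal matrix $V$ replaces $(W,H)$ by $(WV^T,VHV^T)$ and preserves both the objective and $\Phi(H)$.

The entries of $D$ are the pivots obtained by eliminating indices in the order $n,n-1,\dots,1$. To realize another elimination order, permute the columns, round, and permute back. All orders below are elimination orders, and LDLQ visits the columns in reverse.

### 3.1 The Sorted Order

For $K\succeq0$ and an index set $J$, let $K/J=K-K_{:,J}K_{J,J}^{+}K_{J,:}$ be the Schur complement, where $+$ denotes the pseudoinverse. It vanishes on the rows and columns in $J$, and

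$$z^T(K/J)z=\min_{\operatorname{supp}y\subseteq J}\,(z+y)^TK(z+y). \tag{4}$$

Hence $K/J$ is monotone in $K$, and $(K/J)/J'=K/(J\cup J')$. Given an ordered partition $J_1,\dots,J_p$ of the indices, the *block pivots* of $K$ are

$$D_a(K)=\big(K/(J_1\cup\dots\cup J_{a-1})\big)_{J_a,J_a}.$$

If an elimination order passes through the blocks in turn, its scalar pivots inside $J_a$ are those of $D_a(K)$.

> **Algorithm 1: $\mathrm{Sort}(K;p_1,\dots,p_L)$**
>
> **Require:** $K\succeq0$ of size $p_1\cdots p_L$.
>
> 1. If $L=0$, return the single index.
> 2. Cut the indices into $p_1$ consecutive blocks of equal size.
> 3. List the blocks $J$ by increasing $\operatorname{tr}\,(K^{1/2})_{J,J}$, breaking ties by position.
> 4. Compute the block pivots $D_1,\dots,D_{p_1}$ in this order.
> 5. Order the $a$th block by $\mathrm{Sort}(D_a;p_2,\dots,p_L)$, and concatenate.

We call the matrices in line 4 the *sorted block pivots*. The work per level decreases geometrically, so the total is $O(n^3)$, the same order as one LDL factorization.

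Our first lemma controls the block pivots of $K$ by running the same elimination on its square root.

**Lemma 1.** *Let $K\succeq0$ and $S=K^{1/2}$, and fix any ordered partition. Put $w_a=\operatorname{tr}D_a(S)$ and $\tau_a=\operatorname{tr}\big(S/(J_1\cup\dots\cup J_a)\big)$. Then*

$$\Phi(D_a(K))\le w_a\,(\tau_{a-1}-\tau_a).$$

**Remarks.** The differences $\tau_{a-1}-\tau_a$ are nonnegative and sum to $\operatorname{tr}S$. For blocks of size one, the lemma therefore implies (2). It replaces the maximum in (2) by a weighted average of pivots of $S$.

### 3.2 Tensorization

**Definition 1.** A random orthogonal matrix $R$ is a *$(p,\beta)$-splitter* if, for every $K\succeq0$ of the same size, the $p$ sorted block pivots of $RKR^T$ satisfy

$$\mathbf E\sum_{a=1}^p\Phi(D_a)\le\frac\beta p\,\Phi(K).$$

**Lemma 2.** *Let $n=p_1\cdots p_L$. Let $R_1,\dots,R_L$ be independent, with $R_j$ a $(p_j,\beta_j)$-splitter of size $p_j\cdots p_L$. Set $V=(I\otimes R_L)\cdots(I\otimes R_2)R_1$. Then for every $H\succeq0$, the pivots of $VHV^T$ in the order $\mathrm{Sort}(VHV^T;p_1,\dots,p_L)$ satisfy*

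$$\mathbf E\operatorname{tr}D\le\beta_1\cdots\beta_L\,\frac{\Phi(H)}n.$$

*The same holds if sorting is replaced by a fixed block order in both the hypothesis and the conclusion.*

## 4 Rounding Without Incoherence: Rotation Step

We now show that Kronecker factors are splitters. The matrix $K$ is arbitrary and need not have any product structure.

### 4.1 Reduction to a Small Matrix

Write $S[x]=x^TSx$. For $S\succeq0$ on $\mathbb R^p\otimes\mathbb R^N$, define the symmetric $p\times p$ *reduced matrix* $\rho$, the partial trace of $S$, by

$$z^T\rho z=\sum_{j=1}^NS[z\otimes e_j],\qquad z\in\mathbb R^p.$$

For a unitary factor, identify $\mathbb R^{4N}$ with $\mathbb C^2\otimes\mathbb C^N$ by pairing consecutive coordinates. Unitary matrices then act as real orthogonal matrices. Define the Hermitian $2\times2$ reduced matrix by

$$z^*\rho z=\sum_{j=1}^N\big(S[z\otimes e_j]+S[\mathrm iz\otimes e_j]\big),\qquad z\in\mathbb C^2.$$

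The right side is a real quadratic form invariant under $z\mapsto\mathrm iz$. It is therefore Hermitian, even when $S$ is not complex-linear.

**Lemma 3.** *In both cases $\rho\succeq0$, and its diagonal entries are the traces of the diagonal blocks of $S$. Conjugating $S$ by $U\otimes I$ replaces $\rho$ by $U\rho U^*$. For every block order, $w_a\le d_a$, where $d_a$ is the $a$th pivot of $\rho$ in that order.*

### 4.2 Factors of Size Two: No Loss

**Lemma 4.** *For every $N\ge1$:*

- *(a) If $U$ is a Haar $2\times2$ unitary, then $U\otimes I_N$, acting on $\mathbb R^{4N}$, is a $(2,1)$-splitter.*
- *(b) If $R$ is a uniform rotation of $\mathbb R^2$, then $R\otimes I_N$ is a $(2,\beta)$-splitter with $\beta=1+\pi^2/432<1.023$.*
- *(c) The rotation $R$ itself is a $(2,1)$-splitter.*

Parts (a) and (c), together with Lemma 2, give the main result.

**Theorem 5.** *Let $n=2^\ell$, and let*

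$$V=e^{\mathrm i\vartheta}\,U_1\otimes\cdots\otimes U_{\ell-1}$$

*act on $\mathbb R^n=\mathbb C^{n/2}$, where the uniform angle $\vartheta$ and the Haar $2\times2$ unitaries $U_j$ are independent. For every real $H\succeq0$, the pivots of $VHV^T$ in the order $\mathrm{Sort}(VHV^T;2,\dots,2)$ satisfy*

$$\mathbf E\operatorname{tr}D\le\frac{\operatorname{tr}(H^{1/2})^2}{n}.$$

**Remarks.** By (3), the expected proxy loss is at most $\frac m{4n}\operatorname{tr}(H^{1/2})^2$ for every $W$. Applying $V$ takes $\ell$ passes of $O(n)$ operations. By Markov's inequality, a draw is within a factor $1+\varepsilon$ of the bound with probability at least $\varepsilon/(1+\varepsilon)$. Since $\operatorname{tr}D$ is known before any weight is rounded, one can redraw until this happens.

### 4.3 Real Factors of Any Size

For larger factors it is enough to control the largest pivot of the reduced matrix. From here on, $C$ denotes an absolute constant that may change between uses.

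**Lemma 6.** *Let $p\ge2$, let $\rho\succeq0$ be a real $p\times p$ matrix of trace one, and let $U$ be Haar orthogonal. The pivots $d_a$ of $U\rho U^T$, taken in order of increasing diagonal entry, satisfy*

$$p\,\mathbf E\max_ad_a\le1+C\,(\log^2p\,/\,p)^{1/3}.$$

*In any fixed order they satisfy $p\,\mathbf E\max_ad_a\le C$.*

**Theorem 7.** *Let $V=V_1\otimes\cdots\otimes V_k$, with independent Haar orthogonal factors of sizes $p_i\ge2$, and let $n=p_1\cdots p_k$. For every $H\succeq0$, the pivots of $VHV^T$ satisfy $\mathbf E\operatorname{tr}D\le\Gamma\,\Phi(H)/n$, where:*

- *(a) $\Gamma=1.023^{\,k-1}$ if $n$ is a power of two and the order is $\mathrm{Sort}(VHV^T;2,\dots,2)$;*
- *(b) $\Gamma=\prod_i\big(1+C(\log^2p_i/p_i)^{1/3}\big)$ in the order $\mathrm{Sort}(VHV^T;p_1,\dots,p_k)$;*
- *(c) $\Gamma=C^k$ in the original order $n,\dots,1$.*

**Remarks.** Part (b) gives $\Gamma=1+o(1)$ for two factors of size about $\sqrt n$. It gives the same whenever all $p_i\ge\log^4n$, which allows on the order of $\log n/\log\log n$ factors. Part (c) removes the logarithms with no reordering. Any damping, rescaling or permutation applied before $V$ is absorbed into $H$.

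## 5 Extensions and Further Analyses

### 5.1 The Rotated Hessian Need Not Be Incoherent

**Proposition 8.** *Let $V$ be as in Theorem 5 and let $H=\operatorname{diag}(4^{-1},\dots,4^{-n})$. With probability tending to one as $n\to\infty$, the right sides of both (1) and (2), applied to $VHV^T$, exceed $n^{0.55}\,\Phi(H)/n$.*

So for this rotation, Theorem 5 improves on the incoherence argument by a power of $n$.

### 5.2 Sharpness

**Proposition 9.**

- *(a) For $H=I$, every rotation and order gives $\operatorname{tr}D=\Phi(H)/n$.*
- *(b) Suppose $\log n=o(r)$ and $r=o(n)$. For every distribution of orthogonal $V$, there is a rank-$r$ projection $H$ with $\mathbf E\min_{\text{orders}}\operatorname{tr}D\ge(\frac12-o(1))\,\Phi(H)/n$.*
- *(c) There is a nonzero $H$ for which the randomized Hadamard transform gives $\operatorname{tr}D=2\Phi(H)/n$, for every choice of signs and every order.*

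### 5.3 A Bound at a Fixed Number of Bits

QuIP also uses incoherence of $W$, to fit each entry into a $b$-bit range. If the integer matrix is encoded as a whole, this is not needed either.

**Corollary 10.** *Let $n=2^\ell$, $b\ge2$ and $H\succeq0$. There is a rotation of the form in Theorem 5 such that, for every $W\in\mathbb R^{m\times n}$, damped LDLQ in the sorted order produces an integer matrix that can be stored in $\lceil bmn\rceil$ bits, and*

$$\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)\le\frac{1024}{n^24^b}\operatorname{tr}(H^{1/2})^2\,\|W\|_F^2 .$$

*The decoder also needs one step size and the $O(\log n)$ parameters of the rotation.*

**Remarks.** This has the form of [1, Theorem 7] without its six logarithmic factors. The storage format differs, since that theorem keeps each entry in its own $b$-bit word.

## 6 Conclusion

QuIP's spectral bound does not require an incoherent Hessian. With a sorted column order it holds with constant one for a Kronecker product of $2\times2$ unitaries, and with constant $1+o(1)$ for QuIP's own rotation.

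These results concern the proxy loss of rounding without clamping, and we have run no experiments. We do not know whether $1.023$ can be replaced by $1$ for real factors, or whether Theorem 5 holds without sorting.

## Appendix: Proofs

### Subsection 3.1 (The Sorted Order)

**Proof of Lemma 1.** Let $J=J_1\cup\dots\cup J_{a-1}$ and $T=S/J$. Put $Y=T_{J_a,:}$ and $A=T_{J_a,J_a}=D_a(S)$. Then $Y=BS$, where

$$B=I_{J_a,:}-S_{J_a,J}\,S_{J,J}^+\,I_{J,:}.$$

For $z\in\mathbb R^{J_a}$, the vector $B^Tz$ is $z$ plus a vector supported on $J$. So (4) gives

$$D_a(K)\preceq BKB^T=YY^T.$$

Eigenvalues are monotone in the semidefinite order, so $\Phi(D_a(K))\le\|Y\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm.

Since $T\succeq0$, the columns of $Y$ lie in the range of $A$. Thus $Y=A^{1/2}(A^+)^{1/2}Y$, and the inequality $\|PQ\|_*\le\|P\|_F\|Q\|_F$ gives

$$\|Y\|_*^2\le\operatorname{tr}(A)\operatorname{tr}(Y^TA^+Y).$$

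The first factor is $w_a$. The second is $\tau_{a-1}-\tau_a$, because $Y^TA^+Y=T-T/J_a$. ∎

### Subsection 3.2 (Tensorization)

**Proof of Lemma 2.** We induct on $L$. For $L=0$, $H$ is a scalar and $\operatorname{tr}D=\Phi(H)$.

Otherwise write $V=(I_{p_1}\otimes V')R_1$, where $V'$ is built from $R_2,\dots,R_L$. Let $D_1,\dots,D_{p_1}$ be the sorted block pivots of $R_1HR_1^T$. Conjugation by $I\otimes V'$ preserves the traces of the diagonal blocks of the square root, so it preserves the block order. By (4), it replaces each $D_a$ by $V'D_aV'^T$.

Algorithm 1 then recurses on these matrices, and $V'$ is independent of the $D_a$. Applying the induction hypothesis to each block and adding gives

$$\mathbf E[\operatorname{tr}D\mid R_1]\le\frac{\beta_2\cdots\beta_L}{n/p_1}\sum_a\Phi(D_a).$$

Now take the expectation over $R_1$. The proof for a fixed block order is the same. ∎

### Subsection 4.1 (Reduction to a Small Matrix)

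**Proof of Lemma 3.** Positivity and the diagonal entries follow from the definitions. The conjugation rule follows from $(U\otimes I)^{-1}(z\otimes e_j)=(U^*z)\otimes e_j$.

Label the blocks in the given order. The pivot $d_a$ is the minimum of $z^*\rho z$ over vectors with $z_a=1$ and $z_{a'}=0$ for $a'>a$. For such $z$, the vectors in the sum defining $z^*\rho z$ are the real standard basis vectors of block $a$, each plus a vector supported on earlier blocks. By (4), each term is at least the corresponding diagonal entry of $D_a(S)$. Hence $z^*\rho z\ge w_a$. ∎

### Subsection 4.2 (Factors of Size Two: No Loss)

**Proof of Lemma 4.** The case $K=0$ is trivial, so scale $K$ to have $\Phi(K)=1$. The reduced matrix of $K^{1/2}$ then has eigenvalues $(1\pm s)/2$ for some $s\in[0,1]$. Its determinant is $c^2/4$, where $c=\sqrt{1-s^2}$.

After the rotation, let $\alpha/2$ be the smaller diagonal entry of the reduced matrix. Almost surely $\alpha>0$. Sorting puts this block first, so in Lemma 1

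$$w_1=\alpha/2,\qquad\tau_0=1,\qquad\tau_1=w_2,\qquad\tau_2=0.$$

Lemmas 1 and 3 give

$$\Phi(D_1)+\Phi(D_2)\le\frac\alpha2(1-w_2)+w_2^2,\qquad0\le w_2\le\frac{c^2}{2\alpha}.$$

The bound is convex in $w_2$, so it is largest at an endpoint. Therefore

$$2\big(\Phi(D_1)+\Phi(D_2)\big)\le g(\alpha):=\alpha+\frac{c^2}2\Big(\frac{c^2}{\alpha^2}-1\Big)_+ .$$

For (a) and (b) it remains to bound $\mathbf Eg(\alpha)$. If $s=0$ or $s=1$, then $g(\alpha)=\alpha\le1$. Assume $0<s<1$, so that $1-s<c<1$.

*(a)* The squared modulus of an entry of a Haar $2\times2$ unitary is uniform on $[0,1]$. Hence $\alpha$ is uniform on $[1-s,1]$. Since

$$\int_{1-s}^c\Big(\frac{c^2}{\alpha^2}-1\Big)d\alpha=(1+s-c)-(c-1+s)=2(1-c),$$

we obtain

$$\mathbf Eg(\alpha)=1-\frac s2+\frac{c^2(1-c)}s=1-\frac{(1-c)^2(1+2c)}{2s}\le1.$$

*(b)* Now $\alpha=1-s\cos\theta$ with $\theta$ uniform on $[0,\pi/2]$. Put $t=(1-c)/s$, so that

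$$s=\frac{2t}{1+t^2}=(1+c)t,\qquad c=\frac{1-t^2}{1+t^2}.$$

Then $\alpha<c$ exactly when $\theta<\theta_0:=\arccos t$. Substitute $\alpha\,(1+s\cos\psi)=c^2$. This gives $d\psi=c\,d\theta/\alpha$ and maps $[0,\theta_0]$ onto $[0,\pi-\theta_0]$, so

$$\int_0^{\theta_0}\frac{c^3}{\alpha^2}\,d\theta=\int_0^{\pi-\theta_0}(1+s\cos\psi)\,d\psi=\pi-\theta_0+s\sqrt{1-t^2}.$$

Using $\theta_0=\pi/2-\arcsin t$,

$$\begin{aligned}\mathbf Eg(\alpha)&=1-\frac{2s}\pi+\frac1\pi\Big[c\big(\pi-\theta_0+s\sqrt{1-t^2}\big)-c^2\theta_0\Big]\\&=1-\frac{2s}\pi+\frac{c(1-c)}2+\frac{c(1+c)}\pi\Big(\arcsin t+t\sqrt{1-t^2}\Big).\end{aligned}$$

The last bracket equals $2\int_0^t\sqrt{1-x^2}\,dx$, which is at most $2t$. Hence

$$\mathbf Eg(\alpha)-1\le(1-c)\Big(\frac c2-\frac{2s}\pi\Big)=\frac{t^2(1-t^2-8t/\pi)}{(1+t^2)^2}\le\max_{x\ge0}\Big(x^2-\frac{8x^3}\pi\Big)=\frac{\pi^2}{432}.$$

*(c)* Let $K'=RKR^T$ have eigenvalues $\lambda_1,\lambda_2$, and let $S=K'^{1/2}$. Almost surely both diagonal entries of $K'$ are positive. Eliminating index $a$ first gives the pivot sum $\operatorname{tr}K'-(K'_{12})^2/K'_{aa}$. Since $K'_{11}-K'_{22}=S_{11}^2-S_{22}^2$, sorting selects the smaller $K'_{aa}$, which is the better of the two orders.

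The expected pivot sum is therefore at most

$$\mathbf E\Big[K'_{11}+\frac{\lambda_1\lambda_2}{K'_{11}}\Big]=\frac{\lambda_1+\lambda_2}2+\sqrt{\lambda_1\lambda_2}=\frac{\Phi(K)}2.$$

Here we used $\mathbf E(\lambda_1\cos^2\theta+\lambda_2\sin^2\theta)^{-1}=(\lambda_1\lambda_2)^{-1/2}$ when $\lambda_1\lambda_2>0$. Otherwise the second term is zero. Since $\Phi$ is the identity on scalars, this proves (c). ∎

**Proof of Theorem 5.** Apply Lemma 2 with $L=\ell$ and every $p_j=2$. For $j<\ell$ take $R_j=U_j\otimes I$ on $\mathbb C^{2^{\ell-j}}$. Let $R_\ell$ be multiplication by $e^{\mathrm i\vartheta}$ on $\mathbb C=\mathbb R^2$. By Lemma 4(a) and (c), every $\beta_j$ equals $1$. ∎

### Subsection 4.3 (Real Factors of Any Size)

**Proof of Lemma 6.** Every pivot is at most $1$, so by enlarging $C$ we may assume that $p$ is large.

*Step 1: three facts about the sphere.* Let $u$ be uniform on the unit sphere in dimension $r\ge3$, and let $M$ be symmetric. For an absolute constant $c_0>0$:

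1. $\mathbf P(u^TMu\le\operatorname{tr}M/r)\ge1/324$.
2. $\|u^TMu-\operatorname{tr}M/r\|_{L^q}\le\sqrt2\,q\,\|M\|_F/r$ for $q\ge2$.
3. $\mathbf E\big[\|Mu\|^2\mathbf 1_{\mathcal A}\big]\ge c_0\|M\|_F^2/r$ for every event $\mathcal A$ of probability at least $1/324$.

To see these, write $u=x/\|x\|$ with $x$ standard Gaussian, and set $X=\|x\|^2(u^TMu-\operatorname{tr}M/r)$. This is a centered quadratic polynomial in $x$ with $\mathbf EX^2\le2\|M\|_F^2$. Gaussian hypercontractivity [10, Theorem 5.10] gives $\|X\|_{L^q}\le(q-1)\|X\|_{L^2}$. Fact 2 follows because $\|x\|^2$ is independent of $u$ and has $L^q$ norm at least $r$.

Fact 1 is trivial if $X=0$. Otherwise combine

$$(\mathbf EX^2)^3\le(\mathbf E|X|)^2\,\mathbf EX^4,\qquad(\mathbf E|X|)^2=4(\mathbf EX_-)^2\le4\,\mathbf EX^2\;\mathbf P(X\le0)$$

with $\mathbf EX^4\le81(\mathbf EX^2)^2$.

For Fact 3, each coordinate of $\sqrt r\,u$ has a density bounded by an absolute constant. So its square exceeds some absolute $\varepsilon>0$ outside an event of probability $1/648$. Its second moment on $\mathcal A$ is thus at least $\varepsilon/648$. Now sum over an eigenbasis of $M$.

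*Step 2: eliminating a few small diagonal entries flattens the rest.* Let $u_1,\dots,u_p$ be the rows of $U$. Fix an integer $1\le h\le p/2$ and put $\gamma=1/(p-h)$. Call an index $a$ *light* if $u_a^T\rho u_a\le\gamma$, and *heavy* otherwise. For $0\le j\le h$ define $\rho_j$ by

$$z^T\rho_jz=\min\big\{(z+y)^T\rho(z+y):\ y\in\operatorname{span}(u_a:a\le j,\ a\text{ light})\big\}.$$

Let $\Pi_j$ project onto the orthogonal complement of $u_1,\dots,u_j$, and let $M_j=\Pi_j\rho_j\Pi_j$. Both $\rho_j$ and $\Pi_j$ decrease with $j$ in the semidefinite order, so $\|M_j\|_F$ is nonincreasing.

Let $j<h$ and condition on $u_1,\dots,u_j$. Then $u=u_{j+1}$ is uniform on the unit sphere of the range of $\Pi_j$. The mean of $u^T\rho u$ is at most $1/(p-j)\le\gamma$, so by Fact 1 the index $j+1$ is light with probability at least $1/324$. In that event,

$$\operatorname{tr}\rho_j-\operatorname{tr}\rho_{j+1}=\frac{\|\rho_ju\|^2}{u^T\rho_ju}\ge\frac{\|M_ju\|^2}\gamma,$$

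with $0/0$ read as $0$. By Fact 3 and $(p-j)\gamma\le2$, the conditional expected drop in trace is at least $c_0\|M_j\|_F^2/2$. The drops sum to at most $1$, so

$$\mathbf E\|M_h\|_F^2\le\frac2{c_0h}.$$

Given $u_1,\dots,u_h$, each later row $u_a$ is uniform on the unit sphere of the range of $\Pi_h$, and $u_a^T\rho_hu_a$ has mean at most $\gamma$. Let $B\subseteq\{h+1,\dots,p\}$ be nonempty. Bound the maximum over $B$ by the $\ell^q$ norm with $q=2+\log|B|$, and apply Fact 2. This gives

$$\mathbf E\max_{a\in B}\big(u_a^T\rho_hu_a-\gamma\big)_+\le\frac{C\,(2+\log|B|)}{p\sqrt h}. \tag{5}$$

*Step 3: the sorted order.* The pivot of a light index is at most its diagonal entry, hence at most $\gamma$. A heavy index $a$ is eliminated after all light ones. If $a>h$, its pivot is therefore at most $u_a^T\rho_hu_a$, by (4). Heavy indices $a\le h$ are covered by the same argument with the rows listed backwards. Two uses of (5) give

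$$p\,\mathbf E\max_ad_a\le\frac p{p-h}+\frac{C\log p}{\sqrt h}.$$

Take $h=\lceil(p\log p)^{2/3}\rceil$, which is at most $p/2$ for large $p$.

*Step 4: a fixed order.* The rows are exchangeable, so take the order $1,\dots,p$. Then $\mathbf Ed_1=1/p$. For each choice of $h$ in Step 2, we have $d_a\le u_a^T\rho_hu_a$ for all $a>h$. As $h$ ranges over the powers $1,2,4,\dots$ up to $p/2$, the sets $B=\{h+1,\dots,\min(4h,p)\}$ cover $\{2,\dots,p\}$. Since $\gamma\le2/p$, (5) gives

$$p\,\mathbf E\max_ad_a\le3+C\sum_{h=1,2,4,\dots}\frac{2+\log(4h)}{\sqrt h},$$

and the series converges. ∎

**Proof of Theorem 7.** *(b) and (c).* Let $\Phi(K)=1$. By Lemmas 1 and 3, the block pivots of $K$ after conjugation by $V_i\otimes I$ satisfy

$$\sum_a\Phi(D_a)\le\sum_ad_a(\tau_{a-1}-\tau_a)\le\max_ad_a,$$

where the $d_a$ are the pivots of $V_i\rho V_i^T$. Sorting the blocks is the same as sorting the diagonal of this matrix. Now apply Lemma 6 and then Lemma 2, with sorted blocks for (b) and the fixed block order $p_i,\dots,1$ for (c).

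*(a)* Let $B_i$ be an independent copy of the rotation of Theorem 5 in dimension $p_i$, viewed as a real matrix. By Haar invariance, $(B_1\otimes\cdots\otimes B_k)V$ has the law of $V$. Conditioning on $V$ and absorbing it into $H$, it suffices to prove the bound for $B_1\otimes\cdots\otimes B_k$.

This matrix has the form in Lemma 2, with every split binary. Put $N=p_{i+1}\cdots p_k$. Each unitary factor of $B_i$ contributes a step $(U\otimes I_q)\otimes I_N$, where $U\otimes I_q$ is viewed as a real matrix. Permuting coordinates in the same way within both halves turns this step into $U\otimes I_{qN}$. Such a permutation changes neither the block order nor $\Phi$, so the step is a $(2,1)$-splitter by Lemma 4(a).

The phase of $B_i$ contributes a step $R\otimes I_N$. By Lemma 4(b) it costs a factor of at most $1.023$ when $i<k$. When $i=k$ we have $N=1$, and by Lemma 4(c) it costs nothing. ∎

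### Section 5 (Extensions and Further Analyses)

**Proof of Proposition 8.** The largest entry in the first column of the complex matrix $V$ has squared modulus $\prod_{j<\ell}\max(\xi_j,1-\xi_j)$, where the $\xi_j$ are independent and uniform on $[0,1]$. Its real or its imaginary part carries at least half of this. For the real matrix $V$ we get

$$n\max_iV_{i1}^2\ge\prod_{j<\ell}2\max(\xi_j,1-\xi_j).$$

The factors are uniform on $[1,2]$, and $\int_1^2\log_2x\,dx=2-1/\ln2>0.557$. By the law of large numbers, the product exceeds $2n^{0.55}$ with probability tending to one.

The spectrum of $H$ is simple, so every orthonormal eigenbasis of $VHV^T$ contains $\pm Ve_1$. This proves the claim for (1). For (2), note that

$$(VH^{1/2}V^T)_{ii}\ge\tfrac12V_{i1}^2\ge\tfrac12V_{i1}^2\operatorname{tr}H^{1/2}.\qquad∎$$

**Proof of Proposition 9.** *(a)* All pivots equal $1$, and $\Phi(I)=n^2$.

*(b)* Let $G$ be an $r\times n$ standard Gaussian matrix independent of $V$. Let

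$$P=G^T(GG^T)^{-1}G\succeq G^TG/\|G\|^2 .$$

In a fixed order, the first $r$ pivots of $G^TG$ are independent $\chi^2$ variables with $r,r-1,\dots,1$ degrees of freedom. Their sum is $\chi^2_\nu$ with $\nu=r(r+1)/2$.

We use the bounds $\mathbf P(\chi^2_\nu\le\nu-2\sqrt{\nu x})\le e^{-x}$ [11, Lemma 1] and $\mathbf P(\|G\|>\sqrt n+2\sqrt r)\le e^{-r/2}$ [12, Theorem II.13]. Take $x=2r\log n$ and a union bound over the at most $n^r$ choices of the first $r$ indices. With probability $1-o(1)$, in every order the pivots of $P$ sum to at least

$$\frac{\nu-2\sqrt{2\nu r\log n}}{(\sqrt n+2\sqrt r)^2}=\Big(\frac12-o(1)\Big)\frac{r^2}n.$$

The matrix $VPV^T$ has the law of $P$, and $\Phi(P)=r^2$. By Fubini's theorem, some fixed value of $P$ attains the claimed expectation over $V$.

*(c)* Take $H=vv^T$ with $v=(e_1+e_2)/\sqrt2$, so $\Phi(H)=1$. The transform has entries $\pm1/\sqrt n$, so each entry of $Vv$ is $0$ or $\pm\sqrt{2/n}$. The only nonzero pivot of a rank-one matrix is the first nonzero diagonal entry reached. Here that entry is $2/n$. ∎

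**Proof of Corollary 10.** We may assume $H\ne0$ and $W\ne0$. Use the damping $\kappa=9\Phi(H)/n^2$. Then

$$\operatorname{tr}(H+\kappa I)^{1/2}\le\operatorname{tr}H^{1/2}+n\sqrt\kappa=4\operatorname{tr}H^{1/2}.$$

By Theorem 5, some $V$ gives $\operatorname{tr}D\le16\Phi(H)/n$ for $VHV^T+\kappa I$ in the sorted order.

Set $\Delta=16\cdot2^{-b}\|W\|_F/\sqrt{mn}$. Round $Z=WV^T/\Delta$ to an integer matrix $\hat Z$ with LDLQ, and put $\hat W=\Delta\hat ZV$. By (3),

$$\Delta^{-2}\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)+\kappa\|\hat Z-Z\|_F^2\le\frac{4m\,\Phi(H)}n.$$

The first term gives the stated loss. The second gives $\|\hat Z-Z\|_F\le\frac23\sqrt{mn}$, so $\|\hat Z\|_F\le\sigma\sqrt{mn}$ with $\sigma=2^b/16+2/3$.

To count the integer matrices in this ball, pick one uniformly and add independent $\mathrm{Unif}[-\frac12,\frac12]$ noise to its entries. The result has differential entropy equal to the logarithm of the count, and mean squared entry at most $\sigma^2+1/12$. Gaussians maximize entropy for a given second moment, so the count is at most $\big(2\pi e(\sigma^2+1/12)\big)^{mn/2}$.

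Finally, $2\pi e(\sigma^2+1/12)/4^b$ decreases in $b$ and is below $0.99$ at $b=2$. So the count is at most $2^{bmn}$. ∎
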